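\documentclass[12pt]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[a4paper,margin=2.5cm]{geometry}

\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\id{\mathrm{id}}
\def\eps{\varepsilon}
\def\cL{\mathcal L}
\def\cE{\mathcal E}
\def\cQ{\mathcal Q}
\def\cR{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Bounding the norm of an isotropic log-concave vector:\\ the asymptotically sharp constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inequality of Eldan and Lehec, together with recent third moment estimates, bounds the expected norm of an isotropic log-concave vector $X$ in $\RR^n$ by $C\sqrt{\log n}$ times that of a standard Gaussian vector $\Gamma$. We determine the best constant as $n\to\infty$. For every norm,
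\[
\EE\Vert X\Vert\leq(1+\eps_n)\sqrt{\tfrac12\log n}\;\EE\Vert\Gamma\Vert ,
\]
where $\eps_n\to0$ depends only on the dimension. Independent exponential variables and the supremum norm give asymptotic equality. We deduce bounds with asymptotically sharp constants for averages of support functions over isotropic convex bodies and for matrix series with isotropic log-concave coefficients.
\end{abstract}

\section{Introduction}

Let $X$ be a centered random vector in $\RR^n$ and let $T\subset\RR^n$ be compact. When $X$ is Gaussian, the size of
\[
\EE\sup_{t\in T}\langle X,t\rangle
\]
is well understood, thanks to the work of Dudley, Fernique and Talagrand. For other laws it is natural to compare this quantity with its Gaussian counterpart. This paper finds, to first order in high dimension, the exact price of such a comparison for log-concave laws.

We first fix some terminology. A random vector is \emph{log-concave} if its density is $e^{-V}$ with $V\colon\RR^n\to\RR\cup\{+\infty\}$ convex. It is \emph{isotropic} if it is centered with identity covariance. A \emph{gauge} is a finite, non-negative, convex and positively homogeneous function, for instance a norm. Let $\Gamma$ be a standard Gaussian vector, and let $\mathcal C_n$ be the least number such that
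\[
\EE\Vert X\Vert\leq\mathcal C_n\,\EE\Vert\Gamma\Vert
\]
for all isotropic log-concave vectors $X$ and all gauges $\Vert\cdot\Vert$ on $\RR^n$. Eldan and Lehec \cite[Theorem 1]{EL} proved that
\[
\mathcal C_n\leq C\tau_n\sqrt{\log n},\qquad\text{where}\quad
\tau_n^2=\sup_X\sup_{|\theta|=1}\sum_{i,j}\bigl(\EE X_iX_j\langle X,\theta\rangle\bigr)^2 .
\]
Building on the sharp thin-shell inequality of Chen and Klartag \cite{CK}, Letwin \cite{Let} showed that $\tau_n$ is bounded. Thus $\mathcal C_n\leq C\sqrt{\log n}$, and this order is optimal; see Bizeul \cite[Theorem 1.2]{Biz}. Brazitikos \cite{Bra} has since extended the comparison to sums of independent vectors. These results all hold up to a universal factor. Our main theorem identifies that factor.

\begin{theorem}\label{main}
We have $\mathcal C_n=(1+\eps_n)\sqrt{\frac12\log n}$ with $\eps_n\to0$. In particular, for $n\geq2$, every isotropic log-concave vector $X$ in $\RR^n$ and every gauge satisfy
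\[
\EE\Vert X\Vert\leq(1+\eps_n)\sqrt{\tfrac12\log n}\;\EE\Vert\Gamma\Vert .
\]
The ratio of the two sides tends to $1$ for the $\ell_\infty$ norm and independent centered exponential coordinates.
\end{theorem}

\begin{remark}
We do not estimate the rate at which $\eps_n$ tends to $0$. The proof uses the recently established Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{SZ,BKL,BK} and several estimates from E.~Milman's proof of it \cite{Mil}, but the value of the KLS constant is irrelevant. In fact products of exponentials are not extremal for the Poincar\'e constant: theirs equals $4$, whereas an example reported in \cite{Mil} approaches $5$.
\end{remark}

Here are two consequences. A convex body is called isotropic if the uniform distribution on it is. For a compact set $T$ we write $h_T(x)=\sup_{t\in T}\langle x,t\rangle$, and $M^*(T)$ is the average of $h_T$ over the unit sphere.

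\begin{corollary}\label{cor}
Let $n\geq2$ and let $\eps_n$ be as above.
\begin{itemize}
\item[(i)] If $K\subset\RR^n$ is an isotropic convex body and $T\subset\RR^n$ is compact and non-empty, then
\[
\frac1{|K|}\int_Kh_T(x)\,dx\leq(1+\eps_n)\sqrt{\tfrac12n\log n}\;M^*(T).
\]
\item[(ii)] If $X$ is isotropic and log-concave in $\RR^n$ and $A_1,\dots,A_n$ are symmetric $d\times d$ matrices, then
\[
\EE\lambda_{\max}\Bigl(\sum X_iA_i\Bigr)\leq(1+\eps_n)\sqrt{\log n\,\log d}\;\Bigl\Vert\sum A_i^2\Bigr\Vert_{op}^{1/2}.
\]
\end{itemize}
There is asymptotic equality in (i) for the regular simplex and its set of vertices, and in (ii) for an example with $d=n$.
\end{corollary}

Let us describe the argument. Running the Langevin diffusion for a time $t$ splits $X$ into a vector dominated by $\sqrt{t/2}\,\Gamma$ and a remainder. We must show that the remainder is negligible already at $t=(1+o(1))\log n$. This comes down to proving that certain matrix-valued functions of small support have Rayleigh quotient at least $1/4-o(1)$, the value for the exponential law. To do so we pass to a function with values in symmetric tensors, whose gradient is given by an annihilation operator. An entropy minimization splits this operator into a constant vector and a part that is spread over many directions. An exponential tilt removes the former, and the latter obeys a Poincar\'e inequality with constant close to $4$.

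Several ideas are borrowed. The splitting of $X$ is a form of the Lyons--Zheng decomposition \cite{LZ}, and the remainder is treated by the stopping argument of \cite{EL}. The Poincar\'e inequality adapts the main argument of \cite{Mil}. High order tensors were brought to the KLS problem by Song and Zhang \cite{SZ}. The entropy minimization is inspired by the information-theoretic de Finetti theorems of Brand\~ao and Harrow \cite{BH}, and by the use of coherent states in mean-field theory \cite{LNR}.

Section 2 introduces the diffusion and states the decay estimate that we need. Sections 3 and 4 establish this estimate. Theorem \ref{main} is proved in Section 5 and Corollary \ref{cor} in Section 6.

Throughout, $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm and $\Vert\cdot\Vert_{op}$ is the operator norm. The norm and inner product of $L^2(\mu)$ are $\Vert\cdot\Vert_\mu$ and $\langle\cdot,\cdot\rangle_\mu$, also for tensor-valued functions. Complex inner products are linear in the first variable. Differential operators act entrywise.

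\section{The stochastic construction}

Call a probability measure $e^{-V}dx$ \emph{regular} if $V$ is smooth and $\nabla^2V$ lies between two positive multiples of $\id$. Regular isotropic measures are dense among isotropic log-concave measures for the quadratic transportation distance \cite[Appendix B]{Mil}, so it suffices to treat them. We use the KLS theorem in the form \cite[Theorem 1]{Mil}: for log-concave $\nu$,
\begin{equation}\label{kls}
\mathrm{var}_\nu(f)\leq161\,\Vert\mathrm{cov}(\nu)\Vert_{op}\,\Vert\nabla f\Vert_\nu^2 .
\end{equation}

Let $\mu=e^{-V}dx$ be regular and isotropic, and consider the stationary diffusion
\[
dX_t=\sqrt2\,dB_t-\nabla V(X_t)\,dt,\qquad X_0\sim\mu .
\]
It is reversible, with generator $L=\Delta-\langle\nabla V,\nabla\rangle$ and semigroup $(P_t)$. Put $u_0(x)=x$ and $u_t=P_tu_0$.

\begin{lemma}\label{lz}
If $X$ has law $\mu$, then $\EE\Vert X-u_t(X)\Vert\leq\sqrt{t/2}\;\EE\Vert\Gamma\Vert$ for every gauge.
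\end{lemma}

\begin{proof}
Condition the identity $X_t-X_0=\sqrt2B_t+\int_0^tLu_0(X_r)\,dr$ on $X_t$. By reversibility, $X_0$ becomes $u_t(X_t)$ and the integral becomes
\[
\int_0^tP_{t-r}Lu_0(X_t)\,dr=u_t(X_t)-X_t .
\]
Hence $X_t-u_t(X_t)=\EE(B_t\mid X_t)/\sqrt2$, and Jensen's inequality applies.
\end{proof}

The remainder $u_t(X)$ is controlled by the matrix $S_t=(\nabla u_t)(\nabla u_t)^T$, for which $\langle S_tv,v\rangle=|\nabla P_t\langle\cdot,v\rangle|^2$. The Bakry--\'Emery estimate $|\nabla P_hf|^2\leq P_h|\nabla f|^2$ (see \cite{BGL}) and the spectral gap \eqref{kls} give
\begin{equation}\label{St}
0\leq S_t\leq\id,\qquad S_{t+h}\leq P_hS_t,\qquad\int S_t\,d\mu\leq e^{-2t/161}\,\id .
\end{equation}
So $S_t$ is small in operator norm once $t$ is a large multiple of $\log n$. The main point of the paper is that any multiple larger than $1$ will do.

\begin{proposition}\label{decay}
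For every $\eps>0$ there is $n_0$ such that, for $n\geq n_0$ and every regular isotropic $\mu$ on $\RR^n$,
\[
\int\Vert S_t\Vert_{op}\,d\mu\leq\exp\bigl(-(\log n)^{1/4}\bigr),\qquad\forall t\geq(1+\eps)\log n .
\]
\end{proposition}

\section{A Poincar\'e inequality for symmetric tensors}

In this section $\nu$ is a regular measure with barycenter $a$ and covariance $A\leq b\,\id$. Constants $C_b$ depend only on $b$, and $f^\circ=f-\int f\,d\nu$.

The Hessian of the moment map \cite{CEK,Fat} provides a smooth field $H$ of symmetric matrices, lying between two positive multiples of $\id$, such that $\int H\,d\nu=A$ and such that the operator associated with the form $\cE(f)=\int\langle H\nabla f,\nabla f\rangle\,d\nu$ is
\[
\cL f=\langle x-a,\nabla f\rangle-\tr(H\nabla^2f).
\]
Let $D_i$ be the derivative along the $i$-th column of $H^{1/2}$, so that $\cE(f)=\sum_i\Vert D_if\Vert_\nu^2$. We quote four facts from \cite{Mil}. They are stated there for isotropic measures, in the source coordinates of the moment map. The general case follows from the substitution $x=a+A^{1/2}y$, which replaces $H$ by $A^{1/2}HA^{1/2}$.
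\begin{itemize}
\item[(M1)] The operator $\cL$ is self-adjoint with core $C_c^\infty$, and has compact resolvent and spectral gap $1$ \cite[Sections 2 and 5, Remark 4]{Mil}.
\item[(M2)] If $G$ is a $C_c^\infty$ field of real symmetric matrices of any size, then $F=(\sum_i(D_iG)^2)^{1/2}$ satisfies $\cE(F)\leq\Vert\cL G\Vert_\nu^2-\frac12\cE(G)$ \cite[Lemmas 3 and 5, Section 4.1]{Mil}.
\item[(M3)] By \cite[(9)]{Mil}, the field $W=H$ satisfies pointwise
\begin{equation}\label{ric}
W-\cL W\geq\sum_i(D_iW)W^{-1}(D_iW).
\end{equation}
\item[(M4)] We have $\Vert H\nabla f\Vert_\nu^2\leq161\,b\,\Vert\cL f\Vert_\nu^2$ on the domain of $\cL$ \cite[(15)]{Mil}. In particular $\int H^2d\nu\leq161\,b^2\,\id$.
\end{itemize}

We first observe that $H$ is nearly constant once averaged over many directions.

\begin{lemma}\label{var}
If $\sigma$ is a real positive semi-definite matrix with $\tr\sigma\leq1$, then
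\[
\mathrm{var}_\nu\bigl(\tr(\sigma H)\bigr)\leq C_b|\sigma|^{2/3}.
\]
\end{lemma}

\begin{proof}
The function $w=\tr(\sigma H)$ is bounded and non-negative, and $\cL w\leq w$ by (M3). For $\chi\in C_c^\infty$,
\[
\cE(\chi w)=\int\chi^2w\,\cL w\,d\nu+\int w^2\langle H\nabla\chi,\nabla\chi\rangle\,d\nu .
\]
Taking standard cutoffs and using (M4), we get $\cE(w)\leq\Vert w\Vert_\nu^2\leq C_b$.

Next, $q(x)=\langle\sigma(x-a),x-a\rangle$ satisfies $\cL q=2q-2w$. Thus $\cL^{-1}w^\circ=\cL^{-1}q^\circ-q^\circ/2$, whose norm is at most $\Vert q^\circ\Vert_\nu\leq C_b|\sigma|$ by (M1) and \eqref{kls}. Finally, H\"older's inequality for the spectral measure of $w^\circ$ gives $\Vert w^\circ\Vert_\nu^2\leq\cE(w)^{2/3}\Vert\cL^{-1}w^\circ\Vert_\nu^{2/3}$.
\end{proof}

The proof of the next lemma is Milman's \cite[Section 5]{Mil}. What we add is that it applies to any solution of \eqref{ric}, and that it yields a constant close to $4$ when the solution is close to $\id$.

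\begin{lemma}\label{hardy}
Let $0<\eps\leq1/2$. Let $W$ be a smooth bounded field of real positive definite matrices satisfying \eqref{ric} and $\int(W-\id)^2d\nu\leq\eps^3\,\id$. Then every field $G$ of real symmetric matrices in the domain of $\cL$ satisfies
\[
\cE_W(G):=\sum_i\langle WD_iG,D_iG\rangle_\nu\leq(2+4\eps)^2\,\Vert\cL G\Vert_\nu^2 .
\]
\end{lemma}

\begin{proof}
The fields $F,G$ below are symmetric. Let $\alpha=(1-\eps)/4$ and let $\Lambda$ be the best constant in
\begin{equation}\label{h0}
\langle WF,F\rangle_\nu\leq\Lambda\bigl(\cE(F)+\alpha\Vert F\Vert_\nu^2\bigr).
\end{equation}
Applying this to the field in (M2) gives
\begin{equation}\label{h1}
\cE_W(G)\leq\Lambda\bigl(\Vert\cL G\Vert_\nu^2-(\tfrac12-\alpha)\cE(G)\bigr).
\end{equation}
For $F\in C_c^\infty$, expanding the square and integrating by parts,
\[
\sum_i\Vert W^{-1/2}D_i(WF)\Vert_\nu^2=\cE_W(F)+\Bigl\langle\cL W+\sum_i(D_iW)W^{-1}(D_iW),F^2\Bigr\rangle_\nu .
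\]
As $\langle WF,\cL G\rangle_\nu=\sum_i\langle D_i(WF),D_iG\rangle_\nu$, the Cauchy--Schwarz inequality and \eqref{ric} yield
\begin{equation}\label{h2}
2\langle WF,\cL G\rangle_\nu\leq\cE_W(F)+\cE_W(G)+\langle WF,F\rangle_\nu .
\end{equation}
By (M1), both \eqref{h1} and \eqref{h2} extend to the domain of $\cL$, and \eqref{h0} has an extremizer $F\neq0$. It lies in that domain and solves
\begin{equation}\label{euler}
\tfrac12(WF+FW)=\Lambda(\cL F+\alpha F).
\end{equation}
Insert \eqref{h1} and \eqref{euler} in \eqref{h2}, and use $\cE(F)+\cE(G)\geq2\langle F,\cL G\rangle_\nu$. We obtain
\[
2\langle\cL F+\tfrac12F,\cL G\rangle_\nu-\Vert\cL G\Vert_\nu^2\leq\Vert\cL F\Vert_\nu^2+\cE(F)+\alpha\Vert F\Vert_\nu^2 .
\]
The choice $\cL G=\cL F+\frac12F^\circ$ gives $\Vert F^\circ\Vert_\nu^2\leq4\alpha\Vert F\Vert_\nu^2$. In other words, the mean $\bar F$ of $F$ satisfies $|\bar F|^2\geq\eps\Vert F\Vert_\nu^2$. Pairing \eqref{euler} with $\bar F$,
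\[
\Lambda\alpha|\bar F|^2=|\bar F|^2+\langle F,(W-\id)\bar F\rangle_\nu\leq(1+\eps)|\bar F|^2 .
\]
So $\Lambda\leq4(1+\eps)/(1-\eps)\leq(2+4\eps)^2$, and \eqref{h1} concludes the proof.
\end{proof}

Fix a finite-dimensional complex Hilbert space $E$. Let $\mathcal S_j$ be the space of symmetric tensors with $j$ indices in $\{1,\dots,n\}$ and entries in $E$. If $h$ is an $n\times n$ matrix, $h^{(i)}$ denotes its action on the $i$-th index. For $f\in L^2(\nu;\mathcal S_j)$ and $1\leq k\leq j$, set
\[
\Delta_k(f)^2=\int\Bigl\Vert\frac1k\sum_{i=1}^k(H(y)-\id)^{(i)}f\Bigr\Vert_\nu^2\,\nu(dy).
\]
Note that $y$ is integrated independently of the argument of $f$.

\begin{proposition}\label{tensor}
Let $0<\eps\leq1/2$, $j\geq2$, $f\in W^{1,2}(\nu;\mathcal S_j)$ and $g\in L^2(\nu;\mathcal S_{j+1})$. Then
\[
\Vert f^\circ\Vert_\nu\leq\Bigl(2+4\eps+\frac{C_b}{\sqrt j}\Bigr)\Vert g\Vert_\nu+C_b\Vert\nabla f-g\Vert_\nu+\frac{C_b}{\eps^{3/2}}\Bigl(\Delta_j(f)+\frac{\Vert f\Vert_\nu}{\sqrt j}\Bigr).
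\]
\end{proposition}

\begin{proof}
Let $k=\lfloor j/2\rfloor$. Read the first $k$ indices of $f$ as a row index and the next $k$ as a column index. Then $f$ is a finite family of fields of real symmetric matrices on $(\RR^n)^{\otimes k}$, labelled by the real coordinates of $E$ and, if $j$ is odd, by the last index. Squared norms are summed over this family.

Put $W=\frac1k\sum_{i=1}^kH^{(i)}$. Let $Q$ be the spectral projection of the constant matrix $\int(W-\id)^2d\nu$ associated with $[0,\eps^3]$. Then
\begin{equation}\label{t1}
\Vert f-QfQ\Vert_\nu\leq2\Vert(\id-Q)f\Vert_\nu\leq2\eps^{-3/2}\Delta_k(f).
\end{equation}
By symmetry of $f$ we have $\Delta_l(f)^2=d_1/l+(1-1/l)d_2$, where $d_1,d_2$ do not depend on $l$, and $|d_2|\leq d_1\leq C_b\Vert f\Vert_\nu^2$ by (M4). Hence
\begin{equation}\label{t2}
\Delta_k(f)\leq\Delta_j(f)+C_bj^{-1/2}\Vert f\Vert_\nu .
\end{equation}

Inequality \eqref{ric} says that for all vectors $\xi,\xi_1,\dots,\xi_n$,
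\[
\langle(W-\cL W)\xi,\xi\rangle+\sum_i\bigl(2\langle(D_iW)\xi,\xi_i\rangle+\langle W\xi_i,\xi_i\rangle\bigr)\geq0 .
\]
This property survives tensoring with an identity matrix, averaging, and compression to a fixed subspace. So Lemma \ref{hardy} applies to $QWQ$ on the range of $Q$. Let $G=\cL^{-1}(Qf^\circ Q)$, so that $G=QGQ$. Give the number $0$ to the index created by the gradient. By (M4),
\begin{equation}\label{t3}
\begin{split}
\Vert\cL G\Vert_\nu^2&=\langle f,\cL G\rangle_\nu=\langle\nabla f,H^{(0)}\nabla G\rangle_\nu\\
&\leq|\langle g,H^{(0)}\nabla G\rangle_\nu|+C_b\Vert\nabla f-g\Vert_\nu\Vert\cL G\Vert_\nu .
\end{split}
\end{equation}
The matrices $H^{(i)}$ commute. With $W'=W+H^{(0)}/k$ we therefore have
\[
|\langle g,H^{(0)}\nabla G\rangle_\nu|^2\leq\langle H^{(0)}(W')^{-1}g,g\rangle_\nu\;\langle H^{(0)}W'\nabla G,\nabla G\rangle_\nu .
\]
Since $g$ is symmetric in the indices $0,\dots,k$, the first factor equals $\frac k{k+1}\Vert g\Vert_\nu^2$. The second equals
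\[
\cE_{QWQ}(G)+\frac1k\Vert H^{(0)}\nabla G\Vert_\nu^2\leq\Bigl((2+4\eps)^2+\frac{C_b}k\Bigr)\Vert\cL G\Vert_\nu^2 .
\]
Thus \eqref{t3} bounds $\Vert Qf^\circ Q\Vert_\nu=\Vert\cL G\Vert_\nu$ by the first two terms in the statement. Adding \eqref{t1} and using \eqref{t2} gives the result.
\end{proof}

\section{Functions of small support}

From now on $\mu$ is regular and isotropic, and $\mu_\theta$ is the probability measure proportional to $e^{\langle\theta,x\rangle}\mu(dx)$. It is regular as well. The threshold $1$ in the following lemma is dictated by the exponential law.

\begin{lemma}\label{tilt}
For $0<\beta<1$ there are $b,\kappa>0$, depending only on $\beta$, such that for $|\theta|\leq\beta$ and measurable $0\leq\phi\leq1$,
\[
\int\phi\,d\mu_\theta\leq b\Bigl(\int\phi\,d\mu\Bigr)^\kappa,\qquad\mathrm{cov}(\mu_\theta)\leq b\,\id,\qquad|\mathrm{cov}(\mu_\theta)-\id|\leq C_b .
\]
\end{lemma}

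\begin{proof}
A centered log-concave real variable satisfies $\EE Y^3\leq2(\EE Y^2)^{3/2}$, see \cite{BE}. For a unit vector $v$, the function $\psi(t)=\log\int e^{t\langle v,x\rangle}d\mu$ thus satisfies $\psi'''\leq2(\psi'')^{3/2}$. Integrating, $\psi''(t)\leq(1-t)^{-2}$ and $0\leq\psi(t)\leq-\log(1-t)$ on $[0,1)$. So $d\mu_\theta/d\mu$ is bounded in $L^r(\mu)$, for $r=\beta^{-1/2}$, by a constant depending only on $\beta$. H\"older's inequality gives the first claim. It gives the second too, because the moments of $\langle v,\cdot\rangle$ under $\mu$ are universally bounded by Borell's lemma.

For a symmetric matrix $M$, the derivative of $\tr(M\,\mathrm{cov}(\mu_{t\theta}))$ in $t$ is the covariance under $\mu_{t\theta}$ of $\langle\theta,x\rangle$ and $\langle M(x-a),x-a\rangle$, where $a$ is the barycenter of $\mu_{t\theta}$. By \eqref{kls} it is at most $C_b|M|$ for $0\leq t\leq1$, whence the third claim.
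\end{proof}

Given an integer $s\geq1$, consider the truncated Fock space $\mathcal F_s=\bigoplus_{j=0}^s\mathcal S_j$ and the annihilation operators
\[
(\zeta_uF)_j=\sqrt{\frac{j+1}s}\;F_{j+1}(u,\cdot),\qquad u=1,\dots,n,
\]
where $F_{s+1}=0$. Like a gradient, $\zeta F=(\zeta_uF)_u$ carries one extra index, on which $n\times n$ matrices act. For $m\in\CC^n$ we similarly write $mF=(m_uF)_u$. Observe that $(\zeta F)_j\in\mathcal S_{j+1}$ and
\[
|\zeta F|^2=\sum_j\frac js|F_j|^2\leq|F|^2 .
\]

\begin{proposition}\label{fock}
For every $0<\lambda<1/4$ there is $\delta>0$, depending only on $\lambda$, with the following property. Let $s\geq\delta^{-3}\sqrt{\log(3n)}$ and let $\Pi$ be a measurable field of orthogonal projections of $E$ with $\int\Pi\,d\mu\leq\delta\,\id$. Then for all $F\in W^{1,2}(\mu;\mathcal F_s)$,
\[
\Vert\nabla F\Vert_\mu^2+\delta^{-1}\Vert(\nabla-\zeta)F\Vert_\mu^2+\delta^{-1}\Vert(\id-\Pi)F\Vert_\mu^2\geq\lambda\Vert F\Vert_\mu^2 .
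\]
\end{proposition}

\begin{proof}
Assume that the inequality fails for some $\delta\leq1/4$. We shall reach a contradiction if $\delta$ is small enough.

\emph{Step 1: a minimization.} For $m\in\CC^n$ let
\[
\cQ(m,F)=\Vert\nabla F\Vert_\mu^2+\delta^{-1}\Vert(\nabla-m-\zeta)F\Vert_\mu^2+\delta^{-1}\Vert(\id-\Pi)F\Vert_\mu^2 .
\]
Let $\sigma(F)$ be the matrix with entries $\langle\zeta_uF,\zeta_vF\rangle_\mu$. It is positive semi-definite, with trace at most $\Vert F\Vert_\mu^2$. Define a concave function $\varphi$ by
\[
\varphi(0)=0,\qquad\varphi'(r)=\delta+\eta\log\frac2{r+1/n},\qquad\eta=\frac\delta{\log(3n)} .
\]
On $[0,1]$ we have $\delta\leq\varphi'\leq2\delta$. Let $(m,F)$ minimize $\cQ(m,F)+\tr\varphi(\sigma(F))$ subject to $\Vert F\Vert_\mu=1$. A minimizer exists, since $\mathcal F_s$ has finite dimension, $W^{1,2}(\mu)$ embeds compactly in $L^2(\mu)$ for regular $\mu$, and $m$ stays bounded along minimizing sequences. The minimum is less than $\lambda+2\delta$, so
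\begin{equation}\label{small}
\Vert\nabla F\Vert_\mu^2\leq\lambda+2\delta,\qquad\Vert(\nabla-m-\zeta)F\Vert_\mu^2\leq\delta,\qquad\Vert(\id-\Pi)F\Vert_\mu^2\leq\delta .
\end{equation}
Write $\sigma=\sigma(F)$ and $B=\varphi'(\sigma)$, and set
\[
\cR(m',F')=\cQ(m',F')+\tr(B\sigma(F'))-e_0\Vert F'\Vert_\mu^2 ,
\]
with $e_0$ chosen so that $\cR(m,F)=0$. When $\Vert F'\Vert_\mu=1$, minimality and the concavity of $\tr\varphi$ give
\begin{equation}\label{breg}
\cR(m',F')\geq\tr\bigl[\varphi(\sigma)+B(\sigma(F')-\sigma)-\varphi(\sigma(F'))\bigr]\geq0 .
\end{equation}
So each $\cR(m',\cdot)$ is a non-negative Hermitian form, and $F$ is in the kernel of $\cR(m,\cdot)$.

\emph{Step 2: the matrix $\sigma$ is small.} We claim that
\begin{equation}\label{spread}
|\sigma|^2\leq\Vert\sigma\Vert_{op}\leq\delta .
\end{equation}
The first inequality holds because $\tr\sigma\leq1$. Let $v\in\CC^n$ be a unit eigenvector for the largest eigenvalue $\sigma_1$. Write $\zeta=v\zeta_v+\zeta^\perp$, where $\zeta_v=\sum_u\bar v_u\zeta_u$. The Fock space over $\CC^n$ is the tensor product of those over $\CC v$ and $v^\perp$. Accordingly $F=\sum_l\omega_l\otimes F^{(l)}$, where $(\omega_l)_{l\geq0}$ is orthonormal, $\zeta_v\omega_l=\sqrt{l/s}\,\omega_{l-1}$, and $\zeta^\perp$ acts on the second factor. For a standard complex Gaussian variable $z$, put
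\[
F_z=\omega_0\otimes\sum_l\frac{\bar z^l}{\sqrt{l!}}F^{(l)},\qquad m_z=m+\frac z{\sqrt s}\,v .
\]
The function $F_z$ takes values in $\mathcal F_s$, and $\zeta_vF_z=0$. The map $F\mapsto F_z$ is an isometry in mean square and commutes with $\nabla$, $\Pi$ and $\zeta^\perp$. The polynomials $(z\bar z^l-l\bar z^{l-1})/\sqrt{l!}$, $l\geq0$, are orthonormal and are orthogonal to all powers of $\bar z$. Therefore
\[
\frac z{\sqrt s}F_z=(\zeta_vF)_z+r_z ,
\]
where $\EE\Vert r_z\Vert_\mu^2=1/s$ and $r_z$ is orthogonal to all polynomials in $\bar z$. It follows that
\[
\EE\,\cQ(m_z,F_z)=\cQ(m,F)+\frac1{\delta s},\qquad\EE\,\sigma(F_z)=\sigma-\sigma_1vv^* .
\]
Hence $0\leq\EE\,\cR(m_z,F_z)=1/(\delta s)-\sigma_1\varphi'(\sigma_1)$, and $\sigma_1\leq1/(\delta^2s)\leq\delta$.

\emph{Step 3: averages over the indices are concentrated.} For a real symmetric $n\times n$ matrix $h$, let $\hat h$ act on $\mathcal S_j$ as $\frac1s\sum_{i\leq j}h^{(i)}$. Then $\langle\hat hF',F'\rangle_\mu=\tr(h\sigma(F'))$ for all $F'$. We claim that every random $h$ with $\EE h^2\leq K\,\id$ satisfies
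\begin{equation}\label{pin}
\EE\Vert\hat hF-\tr(h\sigma)F\Vert_\mu^2\leq3K\delta^2 .
\end{equation}
First fix $h$ and let $Z=\hat h-\tr(h\sigma)$. The normalization of $F+tZF$ has matrix $\sigma+t\dot\sigma+O(t^2)$, where $\tr(h\dot\sigma)=2\Vert ZF\Vert_\mu^2$. Work in an eigenbasis of $r=\sigma+\id/n$, with eigenvalues $r_i$. Comparing the terms of order $t^2$ in \eqref{breg},
\[
\cR(m,ZF)\geq\frac\eta2\sum_{i,j}\frac{\log r_i-\log r_j}{r_i-r_j}|\dot\sigma_{ij}|^2\geq\eta\sum_{i,j}\frac{|\dot\sigma_{ij}|^2}{r_i+r_j} ,
\]
where the quotient means $1/r_i$ if $r_i=r_j$. Since $\sum(r_i+r_j)|h_{ij}|^2=2\tr(rh^2)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{pin1}
2\eta\Vert ZF\Vert_\mu^4\leq\tr(rh^2)\,\cR(m,ZF).
\end{equation}

On the other hand $F$ lies in the kernel of $\cR(m,\cdot)$, so
\[
\cR(m,e^{itZ}F)=t^2\cR(m,ZF)+O(t^3).
\]
Up to a phase, $e^{itZ}$ applies the unitary matrix $U_t=e^{ith/s}$ to every index. Thus $\cR(m,e^{itZ}F)$ differs by a constant from
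\[
\delta^{-1}\Vert(\nabla-m)F-U_t\zeta F\Vert_\mu^2+\tr(BU_t\sigma U_t^*).
\]
Reading off the coefficient of $t^2$,
\[
s^2\cR(m,ZF)=\delta^{-1}\re\langle(\nabla-m)F,h^2\zeta F\rangle_\mu+\tr(Bh\sigma h)-\re\tr(Bh^2\sigma).
\]
Now let $h$ be random. As $\Vert(\nabla-m)F\Vert_\mu\leq2$ and $0\leq B\leq2\delta\,\id$, we get $\EE\,\cR(m,ZF)\leq6K/(\delta s^2)$. Also $\EE\tr(rh^2)\leq2K$. Take square roots in \eqref{pin1}, then expectations, and apply Cauchy--Schwarz again:
\[
\bigl(\EE\Vert ZF\Vert_\mu^2\bigr)^2\leq\frac{6K^2}{\eta\delta s^2}=\frac{6K^2\log(3n)}{\delta^2s^2}\leq6K^2\delta^4 .
\]
This proves \eqref{pin}.

\emph{Step 4: tilting.} Fix $0<\eps\leq1/2$. Below, $o(1)$ tends to $0$ with $\delta$ at a rate depending only on $\lambda$ and $\eps$. By \eqref{small}, $\Vert(m+\zeta)F\Vert_\mu^2\leq\lambda+o(1)$, so $m$ is bounded. By \eqref{spread}, $|\langle\zeta F,mF\rangle_\mu|\leq|m|\sqrt\delta$. Consequently
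\begin{equation}\label{budget}
|m|^2+\Vert\zeta F\Vert_\mu^2\leq\lambda+o(1).
\end{equation}
For small $\delta$, Lemma \ref{tilt} therefore applies to $\theta=2\re m$, with $\beta=\frac12+\sqrt\lambda$. The resulting $b,\kappa$ depend only on $\lambda$. Put $\nu=\mu_\theta$ and
\[
f(x)=c\,e^{-\sum_um_ux_u}F(x),
\]
where $c>0$ is such that $|f|^2\nu=|F|^2\mu$. Then
\[
\Vert f\Vert_\nu=1,\qquad\Vert(\nabla-\zeta)f\Vert_\nu^2\leq\delta,\qquad\Vert(\id-\Pi)f\Vert_\nu^2\leq\delta .
\]
Lemma \ref{tilt} gives $\int\Pi\,d\nu\leq b\delta^\kappa\,\id$. Testing against unit vectors, $|\int\Pi f\,d\nu|^2\leq b\delta^\kappa$. So the mean of $f$ under $\nu$ is $o(1)$, and
\begin{equation}\label{nomean}
\Vert f^\circ\Vert_\nu=1-o(1).
\end{equation}

Let $H$ be the field attached to $\nu$ in Section 3, and let $h=H(Y)-\id$ with $Y\sim\nu$. By (M4), $\EE h^2\leq C_b\,\id$. By Lemma \ref{var} applied to $\re\sigma$, Lemma \ref{tilt} and \eqref{spread},
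\[
\EE\bigl(\tr(h\sigma)\bigr)^2\leq C_b|\sigma|^{2/3}+|\sigma|^2\,|\mathrm{cov}(\nu)-\id|^2=o(1).
\]
Together with \eqref{pin} this yields
\[
\sum_{j\geq\eps s}\Delta_j(f_j)^2\leq\eps^{-2}\,\EE\Vert\hat hF\Vert_\mu^2=o(1).
\]
For $j\geq\eps s$, apply Proposition \ref{tensor} to $f_j$ with $g=(\zeta f)_j$. For $j<\eps s$, apply \eqref{kls} and note that $\sum_{j<\eps s}\Vert(\zeta f)_j\Vert_\nu^2\leq\eps+1/s$. Summing over $j$ by Minkowski's inequality, and using \eqref{budget} and \eqref{nomean}, we find
\[
1\leq(2+4\eps)\sqrt\lambda+C_b\sqrt\eps+o(1).
\]
Since $2\sqrt\lambda<1$, this is false if $\eps$ and then $\delta$ are chosen small in terms of $\lambda$.
\end{proof}

We now convert Proposition \ref{fock} into an inequality of logarithmic Sobolev type for matrix fields. Two known tools are needed. The first is due to Klartag and Putterman \cite{KP}, following Kim and Milman \cite{KM}: if $X$ is log-concave and $\Gamma$ is independent of $X$, there is a $1$-Lipschitz map $\Phi$ such that $\Phi(X+\sqrt s\,\Gamma)$ has the law of $X$.

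The second is a matrix Beckner inequality, in the spirit of \cite{CT}. For $1<q<2$, $\rho$ positive definite and $M$ symmetric, let $I(\rho,M)=\frac{d^2}{dt^2}\big|_{t=0}\tr(\rho+tM)^q$.

\begin{lemma}\label{beckner}
If $\rho$ is a bounded, Lipschitz and uniformly positive definite matrix field on $\RR^n$, and $Y=x+\sqrt s\,\Gamma$, then
\[
\EE\tr\rho(Y)^q-\tr\bigl(\EE\rho(Y)\bigr)^q\leq\frac s2\,\EE\sum_uI\bigl(\rho(Y),\partial_u\rho(Y)\bigr).
\]
\end{lemma}

\begin{proof}
In an eigenbasis of $\rho$, with eigenvalues $a_i$, we have for some $c_q>0$
\[
I(\rho,M)=q\sum_{i,j}\frac{a_i^{q-1}-a_j^{q-1}}{a_i-a_j}M_{ij}^2=c_q\int_0^1\!\!\int_0^\infty\sum_{i,j}\frac{M_{ij}^2\;v^{q-2}}{ta_i+(1-t)a_j+v}\,dv\,dt .
\]
This is a mixture of expressions $\langle\mathcal K^{-1}M,M\rangle$ with $\mathcal K$ positive and affine in $\rho$, so $I$ is jointly convex. Apply It\^o's formula to the martingale $\EE(\rho(x+B_s)\mid B_t)$, $t\leq s$, whose integrands are $\EE(\partial_u\rho(x+B_s)\mid B_t)$, and use Jensen's inequality.
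\end{proof}

\begin{proposition}\label{lsi}
For $0<\eps<1$ there is $K$, depending only on $\eps$, such that the following holds. Let $p\geq K\sqrt{\log(3n)}$ and $R\geq Kp$. Let $\Sigma$ be a smooth, Lipschitz and uniformly positive definite field of real $n\times n$ matrices with $\Sigma\leq\id$ and $\int\Sigma\,d\mu\leq e^{-R}\,\id$. Set
\[
\mathcal D=p\int\sum_u\tr\bigl(\partial_u\Sigma\;\partial_u(\Sigma^{p-1})\bigr)d\mu,\qquad\mathcal H=-\int\tr(\Sigma^p\log\Sigma^p)\,d\mu .
\]
Then
\[
\mathcal D+\frac KR\,\mathcal H\geq(1-\eps)\int\tr\Sigma^p\,d\mu .
\]
\end{proposition}

\begin{proof}
Let $w=\int\tr\Sigma^pd\mu$ and suppose that the inequality fails. Both $\mathcal D$ and $\mathcal H$ are non-negative, so $\mathcal D\leq(1-\eps)w$ and $\mathcal H\leq Rw/K$. Take $s=\lceil\sqrt{K\log(3n)}\rceil$. In this proof $o(1)$ refers to $K\to\infty$, uniformly in all other data. With $X\sim\mu$ and $\Phi$ as above, put
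\[
\tilde\Sigma=\Sigma\bigl(\Phi(X+\sqrt s\,\Gamma)\bigr),\qquad F=w^{-1/2}\,\tilde\Sigma^{p/2}.
\]
Expand $F$ in Hermite polynomials of $\Gamma$. It becomes a function of $X$, of norm $1$, with values in $\bigoplus_{j\geq0}\mathcal S_j$, where $E$ is the space of $n\times n$ matrices. In this expansion $\zeta$ is $s^{-1/2}$ times the gradient in $\Gamma$. Since $F$ depends only on $X+\sqrt s\,\Gamma$, we have $\nabla F=\zeta F$.

Recall the Stroock--Varopoulos inequality
\[
(a^{p/2}-c^{p/2})^2\leq\frac{p^2}{4(p-1)}(a-c)(a^{p-1}-c^{p-1}),\qquad a,c>0 .
\]
Using it in an eigenbasis of $\Sigma$, together with the fact that $\Phi$ is $1$-Lipschitz, we get
\begin{equation}\label{energy}
\Vert\zeta F\Vert_\mu^2=\Vert\nabla F\Vert_\mu^2\leq\frac{\Vert\nabla\Sigma^{p/2}\Vert_\mu^2}w\leq\frac p{4(p-1)}\cdot\frac{\mathcal D}w\leq\frac{1-\eps}4+o(1).
\end{equation}

Next we construct $\Pi$. Let $q=p/(p-1)$ and $\bar\rho(X)=\EE(\tilde\Sigma^{p-1}\mid X)$. Let $\Pi$ be the spectral projection of $\bar\rho$ associated with $[e^{-R/2},1]$, acting on $E$ by left multiplication. As $\EE\bar\rho\leq\int\Sigma\,d\mu\leq e^{-R}\,\id$, we have $\EE\,\Pi\leq e^{-R/2}\,\id$. We claim that
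\begin{equation}\label{support}
\Vert(\id-\Pi)F\Vert_\mu=o(1).
\end{equation}
For $\rho=\Sigma^{p-1}$ one has $\int\sum_uI(\rho,\partial_u\rho)\,d\mu=q\mathcal D/p$. Since $\Phi$ is $1$-Lipschitz, Lemma \ref{beckner} applied to $\rho\circ\Phi$ and Jensen's inequality give
\[
(1-s/p)\,w\leq\EE\tr\bar\rho^{\,q}\leq w .
\]
Jensen's inequality on each eigenvector of $\bar\rho(X)$ also gives $\EE\tr(\Pi\tilde\Sigma^p)\geq\EE\tr(\Pi\bar\rho^{\,q})$. Thus, with $Z=(\id-\Pi)\bar\rho^{\,q-1}$,
\[
w\Vert(\id-\Pi)F\Vert_\mu^2\leq\frac spw+\EE\tr(Z\bar\rho)=\frac spw+\EE\tr(Z\tilde\Sigma^{p-1}).
\]
Note that $0\leq Z\leq e^{-R/(2p)}\,\id$ and $\EE\tr Z^p\leq w$. Split $\tilde\Sigma^{p-1}=\rho_1+\rho_2$, where $\rho_2$ corresponds to the eigenvalues of $\tilde\Sigma$ below $e^{-R/(4p)}$. Then
\[
\EE\tr\rho_1\leq e^{R/(4p)}w,\qquad\EE\tr\rho_2^q\leq4\mathcal H/R\leq4w/K .
\]
By H\"older's inequality, $\EE\tr(Z\tilde\Sigma^{p-1})\leq(e^{-R/(4p)}+(4/K)^{1/q})w$. Since $s/p=o(1)$ and $R/p\geq K$, this proves \eqref{support}.

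It remains to truncate. Let $F'_j=(1-j/s)_+F_j$, so that $F'$ takes values in $\mathcal F_s$. Regard $(\Vert F_j\Vert_\mu^2)_j$ as a probability distribution, under which $j/s$ has mean $\Vert\zeta F\Vert_\mu^2$. Jensen's inequality and Chebyshev's association inequality give
\[
\Vert F'\Vert_\mu\geq1-\Vert\zeta F\Vert_\mu^2,\qquad\Vert\zeta F'\Vert_\mu\leq\Vert\zeta F\Vert_\mu\Vert F'\Vert_\mu .
\]
Moreover $\Vert(\nabla-\zeta)F'\Vert_\mu\leq\Vert\zeta F\Vert_\mu/s$, and \eqref{support} holds for $F'$ too. Take $\lambda=(1-\eps/2)/4$ and the corresponding $\delta$ from Proposition \ref{fock}. For large $K$ the hypotheses of that proposition on $s$ and $\Pi$ are met, while by \eqref{energy} its conclusion fails for $F'$. This is a contradiction.
\end{proof}

The decay estimate now follows by letting the exponent vary with time, as in Gross's proof of hypercontractivity \cite{Gro}.

\begin{proof}[Proof of Proposition \ref{decay}]
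Fix $0<\eps<1$, let $K$ be given by Proposition \ref{lsi}, and take $n$ large in terms of $\eps$. Put
\[
t_0=\eps\log n,\qquad t_1=\frac{1+\eps}{1-\eps}\log n,\qquad R=\frac{t_0}{100},\qquad\gamma=e^{-2t_0/161},
\]
and $\Sigma_t=P_t\bigl((1-\gamma)S_{t_0}+\gamma\,\id\bigr)$. By \eqref{St},
\[
S_{t_0+t}\leq\Sigma_t,\qquad\gamma\,\id\leq\Sigma_t\leq\id,\qquad\int\Sigma_t\,d\mu\leq2\gamma\,\id\leq e^{-R}\,\id .
\]
For $t>0$ the field $\Sigma_t$ is smooth and Lipschitz, see \cite{BGL}. Let $p(t)=(\log n)^{2/3}e^{Kt/R}$. Since $t_1/R$ depends only on $\eps$, Proposition \ref{lsi} applies to $\Sigma_t$ and $p(t)$ for $0<t\leq t_1$. So $w(t)=\int\tr\Sigma_t^{p(t)}d\mu$ satisfies
\[
w'=-\mathcal D-\frac{p'}p\,\mathcal H\leq-(1-\eps)\,w .
\]
As $w\leq n$, we get $w(t_1)\leq n^{-\eps}$ and
\[
\int\Vert S_{t_0+t_1}\Vert_{op}\,d\mu\leq n^{-\eps/p(t_1)}\leq\exp\bigl(-(\log n)^{1/4}\bigr).
\]
By \eqref{St}, $\int\Vert S_t\Vert_{op}\,d\mu$ is non-increasing in $t$. Finally $(t_0+t_1)/\log n\to1$ as $\eps\to0$.
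\end{proof}

\section{Proof of the main theorem}

We shall use a result of Maurey \cite[Proposition 9]{EL}: if $M$ is a continuous martingale in $\RR^n$ with $M_0=0$ and quadratic variation $[M]_t\leq\id$ for all $t$, then $\EE\phi(M_\infty)\leq\EE\phi(\Gamma)$ for every convex $\phi$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $X$ have a regular isotropic law $\mu$, and let $\Vert\cdot\Vert$ be a gauge, normalized so that $\EE\Vert\Gamma\Vert=1$. A gauge with Lipschitz constant $\ell$ dominates $\ell\langle\cdot,v\rangle_+$ for some unit vector $v$. Hence $\ell\leq\sqrt{2\pi}$, and the Gaussian Poincar\'e inequality gives $\EE\Vert\Gamma\Vert^2\leq8$.

Fix $\eps>0$ and put $t=(1+\eps)\log n$ and $h=81\log n$. By It\^o's formula,
\[
u_t(X_h)=u_{t+h}(X_0)+M_h,\qquad M_r=\sqrt2\int_0^r\nabla u_{t+h-v}(X_v)\,dB_v .
\]
By \eqref{kls}, $\EE\Vert u_{t+h}(X_0)\Vert\leq\ell\sqrt n\,e^{-h/161}\leq3$.

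We have $[M]_h=2\int_0^hS_{t+h-v}(X_v)\,dv\leq2h\,\id$, so Maurey's result gives $\EE\Vert M_h\Vert^2\leq16h$. Let $\tau$ be the first time at which $\Vert[M]_r\Vert_{op}$ reaches $1$. For $n\geq n_0(\eps)$, Proposition \ref{decay} and Markov's inequality give $\PP(\tau<h)\leq2h\exp(-(\log n)^{1/4})$. Applying Maurey's result to the stopped martingale,
\[
\EE\Vert M_h\Vert\leq\EE\Vert M_{\min(h,\tau)}\Vert+\sqrt{16h\,\PP(\tau<h)}\leq2
\]
once $n$ is large in terms of $\eps$. Thus $\EE\Vert u_t(X)\Vert\leq5$, and Lemma \ref{lz} yields
\[
\EE\Vert X\Vert\leq\sqrt{\tfrac12(1+\eps)\log n}+5 .
\]
By approximation the same holds without regularity. Hence $\limsup\mathcal C_n/\sqrt{\log n}\leq1/\sqrt2$.

For the converse, let $X$ have coordinates $\xi_i-1$, with $\xi_i$ independent standard exponential variables. Then
\[
\EE\Vert X\Vert_\infty\geq\EE\max_i\xi_i-1=\sum_{k=1}^n\frac1k-1\geq\log n-1,
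\]
whereas $\EE\Vert\Gamma\Vert_\infty\leq\sqrt{2\log(2n)}$.
\end{proof}

\section{Application to Mean Width and to Matrix Series}

We finish with the proof of Corollary \ref{cor}. For $t_0\in T$ the function $h_T-\langle\cdot,t_0\rangle$ is a gauge, and subtracting a linear function does not change the expectation at a centered vector. Theorem \ref{main} therefore gives
\begin{equation}\label{supp}
\EE h_T(X)\leq(1+\eps_n)\sqrt{\tfrac12\log n}\;\EE h_T(\Gamma).
\end{equation}
Since $\EE h_T(\Gamma)=\EE|\Gamma|\,M^*(T)\leq\sqrt n\,M^*(T)$, we obtain (i).

To see that (i) is sharp, identify $\RR^n$ with the hyperplane $\{\sum x_i=0\}$ of $\RR^{n+1}$, and let $(D_i)$ be uniform on $\{x_i\geq0,\ \sum x_i=1\}$. The vector with coordinates
\[
X_i=\sqrt{(n+1)(n+2)}\,\Bigl(D_i-\frac1{n+1}\Bigr)
\]
is isotropic and uniform on a regular simplex. The support function of the set of vertices is proportional to $\max_ix_i$. From $\EE\max_iD_i=\frac1{n+1}\sum_{k\leq n+1}\frac1k$ we get $\EE\max_iX_i\geq\log n-1$. The corresponding Gaussian expectation is at most $\sqrt{2\log(n+1)}$, and $\EE|\Gamma|\sim\sqrt n$. So the two sides of (i) are asymptotically equal.

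For (ii), note that $x\mapsto\lambda_{\max}(\sum x_iA_i)$ is a support function. We combine \eqref{supp} with the Gaussian bound
\[
\EE\lambda_{\max}\Bigl(\sum\Gamma_iA_i\Bigr)\leq\sqrt{2\log d}\;\Bigl\Vert\sum A_i^2\Bigr\Vert_{op}^{1/2},
\]
for which see \cite{Tro}. When $d=n$, $A_i=e_i\otimes e_i$ and the coordinates of $X$ are independent centered exponentials, both sides of (ii) are $(1+o(1))\log n$.

\end{document}
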